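# Hadamard variance profiles and the exact accuracy of deterministic equivalents for deformed GUE matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case accuracy of the deterministic equivalent of an $N\times N$ GUE matrix with a variance profile bounded by one, deformed by an arbitrary deterministic Hermitian matrix. At a fixed distance $\eta\le1$ from the real axis, the worst-case bias of the Stieltjes transform has exact order $N^{-3/2}$. This lies strictly between the known bound $N^{-1}$ and the order $N^{-2}$ of constant profiles. The extremal example builds the profile and the deformation from the same Hadamard matrix. Our upper and lower bounds match for every $\eta\le 1$. They show that the absolute error of the Stieltjes transform tends to zero for all such models if and only if $\eta\gg N^{-3/8}$, and for all models with a diagonal deformation if and only if $\eta\gg N^{-2/5}$. For the bias of the operator-valued Stieltjes transform, the order $N^{-1}$ obtained by Bigot and Male cannot be improved. For $\alpha$-Hölder profiles and a fixed spectral parameter, the order $N^{-2}$ holds when $\alpha>1/4$ and can fail when $\alpha<1/4$.

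*Keywords:* Deformed random matrix, Variance profile, Deterministic equivalent, Operator-valued Stieltjes transform, Local law, Hadamard matrix.

## 1. Introduction

We begin with the model and with two questions on the accuracy of its deterministic equivalent. The answers are stated in Section 1.2.

### 1.1 Aim of the article

#### 1.1.1 Deformed GUE matrices with a variance profile

Let $(x_{ab})_{a,b\le N}$ be a Hermitian matrix whose entries on and above the diagonal are independent centered Gaussian variables of variance one. They are real on the diagonal and circular complex elsewhere. A *variance profile* is a symmetric matrix $\Gamma$ with nonnegative entries. Given a deterministic Hermitian matrix $Y$, we set
$$H=X+Y,\qquad X_{ab}=\sqrt{\Gamma_{ab}/N}\;x_{ab}.$$
Let $\Delta(A)$ denote the diagonal part of a matrix $A$, and let
$$\mathcal R(A)=\mathbb E[XAX]=\operatorname{diag}\Big(\frac1N\sum_b\Gamma_{ab}A_{bb}\Big)_a .$$
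For a diagonal matrix $\Lambda$ with $\Im\Lambda>0$, the equation
$$M=\big(\Lambda-Y-\mathcal R(M)\big)^{-1} \tag{1.1}$$
has exactly one solution $M(\Lambda)$ with $\Im M<0$ [HRS07]. The operator-valued and scalar Stieltjes transforms are
$$G_H(\Lambda)=\Delta\big[(\Lambda-H)^{-1}\big],\qquad g_H(\lambda)=\tfrac1N\operatorname{Tr}(\lambda-H)^{-1}.$$
Their *deterministic equivalents* are $G_H^\square(\Lambda)=\Delta[M(\Lambda)]$ and $g_H^\square(\lambda)=\frac1N\operatorname{Tr}M(\lambda I)$.

Bigot and Male [BM19] bounded the errors of these approximations using only an upper bound on the entries of $\Gamma$, with no assumption on $Y$. We ask what the best possible bounds are at this level of generality. By homogeneity, we may take the entries of $\Gamma$ in $[0,1]$.

#### 1.1.2 The order of the bias

The first question concerns the *bias*
$$B(\Lambda)=\mathbb E\big[(\Lambda-H)^{-1}\big]-M(\Lambda).$$
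For fixed $\Im\Lambda$, it is shown in [BM19] that $\|B\|=O(N^{-1})$, and that $\|B\|=O(N^{-3/2})$ when $Y$ is diagonal. For a constant profile, the normalized trace of $B$ is $O(N^{-2})$, as the genus expansion predicts. One may expect the same for every bounded profile, since the entries remain independent complex Gaussian variables. We show that this is false.

#### 1.1.3 The scale of the local law

The second question is how fast $\eta=\Im\lambda$ may decrease with $N$ while $g_H(\lambda)-g_H^\square(\lambda)$ still tends to zero. The bounds of [BM19] give this for $\eta\gg N^{-1/6}$, and for $\eta\gg N^{-3/14}$ when $Y$ is diagonal. The work of Bandeira, Boedihardjo and van Handel [BBvH23] gives it for $\eta\gg N^{-1/5}$. We find the exact thresholds.

### 1.2 Main statements

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $u\asymp v$ means $cv\le u\le Cv$. Constants are positive and absolute unless stated otherwise.

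**Theorem 1.1.** *Let $N\ge1$, $\eta>0$ and $\varepsilon=\min\{1,(N\eta^2)^{-1}\}$. For every profile with entries in $[0,1]$, every Hermitian $Y$ and every diagonal $\Lambda$ with $\Im\Lambda\ge\eta I$,*
$$\big|\tfrac1N\operatorname{Tr}B(\Lambda)\big|\le N^{-1/2}\|B(\Lambda)\|_F\le 5\,\varepsilon^{3/2}/\eta, \tag{1.2}$$
$$\|B(\Lambda)\|\le 5\,\varepsilon/\eta, \tag{1.3}$$
$$\|B(\Lambda)\|\le C\,\varepsilon^{2}/\eta\qquad\text{if $Y$ is diagonal.} \tag{1.4}$$
*Conversely, let $N\ge 1$ and $0<\eta\le1$. Each of the following inequalities holds for some profile with entries in $[0,1]$ and some Hermitian $Y$:*
$$|\mathbb E g_H(\mathbf i\eta)-g_H^\square(\mathbf i\eta)|\ge c\,\varepsilon^{3/2}/\eta, \tag{1.5}$$
$$\|\mathbb E G_H(\mathbf i\eta I)-G_H^\square(\mathbf i\eta I)\|\ge c\,\varepsilon/\eta, \tag{1.6}$$
$$|\mathbb E g_H(\mathbf i\eta)-g_H^\square(\mathbf i\eta)|\ge c\,\varepsilon^{2}/\eta\qquad\text{with }Y=0. \tag{1.7}$$

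The table compares these orders with earlier upper bounds, for $N^{-1/2}\le\eta\le1$. The bounds of [BM19] require $\eta\gtrsim N^{-1/5}$ in the first two rows and $\eta\gtrsim N^{-1/4}$ in the last.

| Bias of | [BM19] | [BBvH23] | Exact worst-case order |
|---|---|---|---|
| $g_H$, any $Y$ | $N^{-1}\eta^{-6}$ | $N^{-1}\eta^{-5}$ | $N^{-3/2}\eta^{-4}$ |
| $G_H$, any $Y$ | $N^{-1}\eta^{-6}$ | $N^{-1}\eta^{-5}$ | $N^{-1}\eta^{-3}$ |
| $g_H$ or $G_H$, $Y$ diagonal | $N^{-3/2}\eta^{-7}$ | $N^{-1}\eta^{-5}$ | $N^{-2}\eta^{-5}$ |

**The exact scale of the local law.** Adding the fluctuations to the bias answers the second question.

**Corollary 1.2.** *Let $0<\eta\le 1$. Take the supremum over profiles with entries in $[0,1]$, Hermitian matrices $Y$, and $\lambda$ with $\Im\lambda=\eta$. Then*
$$\sup\big(\mathbb E|g_H(\lambda)-g_H^\square(\lambda)|^2\big)^{1/2}\asymp\min\Big\{\frac1\eta,\ \frac1{N\eta^2}+\frac1{N^{3/2}\eta^4}\Big\}.$$
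*If $Y$ is restricted to be diagonal, the same holds with $N^2\eta^5$ in place of $N^{3/2}\eta^4$.*

*Moreover, let $\lambda_N$ have imaginary part $\eta_N\in(0,1]$. Then $g_H(\lambda_N)-g_H^\square(\lambda_N)\to0$ in probability for every sequence of such models if and only if $N^{3/8}\eta_N\to\infty$. For models with diagonal $Y$, the necessary and sufficient condition is $N^{2/5}\eta_N\to\infty$.*

**A flat profile with bias of order $N^{-3/2}$.** For $N=4^r$, index the matrices by $x=(x',x'')\in\mathbb F_2^r\times\mathbb F_2^r$. Let $J$ be the all-ones matrix, and set
$$q(x)=x'\cdot x'',\qquad K_{xz}=(-1)^{q(x+z)},\qquad F=\frac K{\sqrt N},\qquad \Gamma^{\rm Had}=\frac{3J+K}4. \tag{1.8}$$
The matrix $F$ is symmetric and orthogonal. The profile $\Gamma^{\rm Had}$ has entries in $\{\frac12,1\}$ and constant row sums.

**Theorem 1.3.** *Let $N=4^r$, $y\ge2$, $\Gamma=\Gamma^{\rm Had}$ and $Y=yF$. Then*
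$$\mathbb E g_H(\mathbf iy)-g_H^\square(\mathbf iy)=-\frac{\mathbf i}{256}\,y^{-5}N^{-3/2}\Big(1+O\big(y^{-1}+N^{-1/2}\big)\Big).$$
*Now let $A$ be an information plus noise matrix with mean $y(I+F)/2$, whose noise has independent circular complex Gaussian entries of variances $\Gamma^{\rm Had}_{ab}/N$. For $H=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}$, the same formula holds with $3\mathbf i/4096$ in place of $-\mathbf i/256$.*

For a large fixed $y$, the order $N^{-3/2}$ therefore occurs with a bounded deformation and a profile that is bounded below.

**Hölder profiles.** The profile (1.8) oscillates from one entry to the next. The next result gives the regularity needed to restore the order $N^{-2}$.

**Theorem 1.4.** *Fix $\alpha\in(0,1]$ and $\lambda$ with $\Im\lambda>0$. Let $b_N$ be the supremum of $|\mathbb Eg_H(\lambda)-g_H^\square(\lambda)|$ over Hermitian $Y$ and over profiles with entries in $[0,1]$ such that $|\Gamma_{ab}-\Gamma_{a'b}|\le(|a-a'|/N)^\alpha$ for all $a,a',b$. For large $N$, with constants depending on $\alpha$ and $\lambda$,*
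$$b_N\asymp N^{-3/2-2\alpha}\ \text{ if }\alpha<\tfrac14,\qquad b_N\asymp N^{-2}\ \text{ if }\alpha>\tfrac14.$$
*For $\alpha=\frac14$, one has $cN^{-2}\le b_N\le CN^{-2}\log N$.*

**The function that locates outliers.** Consider a further perturbation $U\Theta U^*$, where $U$ is an $N\times k$ isometry and $\Theta$ is real diagonal. In [BM19], outliers are located by approximating
$$\beta_k(\lambda)=I-U^*(\lambda-H)^{-1}U\Theta\qquad\text{by}\qquad\tilde\beta_k^\square(\lambda)=I-U^*M(\lambda I)U\Theta .$$

**Corollary 1.5.** *Let $\eta=\Im\lambda>0$ and let $\varepsilon$ be as in Theorem 1.1. For every profile with entries in $[0,1]$ and every Hermitian $Y$,*
$$\big(\mathbb E\|\beta_k(\lambda)-\tilde\beta_k^\square(\lambda)\|^2\big)^{1/2}\le Ck\|\Theta\|\sqrt\varepsilon/\eta .$$
*For $\lambda=\mathbf i\eta$ with $\eta\le1$, the left side is at least $c\|\Theta\|\sqrt\varepsilon/\eta$ for some such profile, some $U$, and $Y=0$.*

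The optimality of [BM19, Corollaries 1.3 and 1.4] is left open in that paper. Corollary 1.5 shows that, for fixed $k$, their leading term is optimal up to its logarithm. In mean square, their other terms and their lower bounds on $\eta$ can be removed.

**Remark 1.6.** The thresholds in Corollary 1.2 concern the absolute error, as do the estimates of [BM19]. For $\eta\ge N^{-1/2}$, the examples behind (1.5) are block diagonal with blocks of size about $N\eta^2$, and $|g_H^\square(\mathbf i\eta)|$ is of order $1/\eta$. Much smaller scales are accessible under additional assumptions, see Section 2.3. All our results are for complex Gaussian entries.

### 1.3 Organization of the paper

Section 2 discusses earlier work, and Section 3 describes the strategy. The upper bounds are proved in Section 4 for general deformations and in Section 5 for diagonal ones. Section 6 contains the examples, and Section 7 completes the proofs.

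## 2. Related literature and methods

### 2.1 Models with a bias of order $N^{-2}$

The order $N^{-2}$ is the central estimate in the work of Haagerup and Thorbjørnsen on block GUE matrices [HT05]. Male [Mal12] extended it to models with deterministic matrices. For the GUE itself and fixed $\lambda$, it is proved in [HT12] that
$$\mathbb Eg_H(\lambda)-g_H^\square(\lambda)=(\lambda^2-4)^{-5/2}N^{-2}+O(N^{-4}). \tag{2.1}$$

For information plus noise matrices with a variance profile, the deterministic equivalent is studied in [HLN07]. The order $N^{-2}$ is obtained in [DHLLN10] for separable complex Gaussian models. Fluctuations in the non-separable case are studied in [ZSL23]. Theorem 1.3 shows that the rate of the separable case does not extend to general profiles.

### 2.2 The free probability approach

The matrix $M(\Lambda)$ is the conditional expectation of the resolvent of an operator-valued semicircular variable. For profiles bounded by one, [BBvH23, Theorem 2.8] gives $\|B(\Lambda)\|\le N^{-1}\eta^{-5}$. To our knowledge, this was the best bound on the bias for arbitrary $\Gamma$ and $Y$. That theorem also allows correlated entries, which we do not. The recent improvements in [BKNPW26] concern the norm of the matrix.

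Interpolation between Gaussian and free models is due to [CGP22] and [BBvH23]. Models with both a random and a free part also appear in [WLZ26]. The idea of controlling the error by a single crossing of two Gaussian pairings goes back to Tropp [Tro18].

We use both ideas. Our interpolation is carried out on Equation (1.1), so that its derivative is an explicit function of $M$. We then estimate this function in norms weighted by $\Im(M^{-1})$. Weights of this kind are familiar from the stability theory of the Dyson equation [AEK19].

The lower bound rests on a sum over the complete graph on four vertices, evaluated on a quadratic form over $\mathbb F_2$. Thomason [Tho89] used such forms to bias the number of monochromatic copies of this graph in an edge colouring.

### 2.3 Local laws

For profiles bounded below, and under further regularity assumptions, local laws hold in the bulk down to $\eta=N^{-1+\delta}$ for every $\delta>0$ [AEK19, EKS19]. Without a lower bound on the profile, [EKS19, Theorem 2.1] gives an error $N^{-1+\delta}$ away from the spectrum. Deformed Wigner matrices with a small coupling constant are treated in [CEH26]. These theorems allow non-Gaussian entries, but they do not determine the worst case over all bounded profiles.

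## 3. Organization of the proofs

Dividing $H$ and $\Lambda$ by $\eta$ multiplies the resolvent and $M$ by $\eta$. We therefore work with
$$Z=(\Lambda-Y)/\eta,\qquad S=\Gamma/(N\eta^2).$$
Call a pair $(Z,S)$ *admissible* if $\Im Z$ is diagonal, $\Im Z\ge I$, and $S$ is symmetric with nonnegative entries. In Sections 3 to 6, $X$ is the centered Hermitian Gaussian matrix with
$$\mathbb E[X_{ab}X_{cd}]=S_{ab}\,\delta_{ad}\delta_{bc}, \tag{3.1}$$
and $\mathcal R(A)=\mathbb E[XAX]$. We write $M=M(Z,S)$ for the solution of $M^{-1}=Z-\mathcal R(M)$ with $\Im M<0$, and we set
$$B=\mathbb E(Z-X)^{-1}-M.$$
The letter $\varepsilon$ denotes an upper bound on the entries of $S$, and $\kappa$ denotes an upper bound on its row sums. Since $\|B\|\le2$, the upper bounds of Theorem 1.1 need only be proved when $\varepsilon=(N\eta^2)^{-1}\le1$.

The main object is the *crossing* of five matrices,
$$\mathcal C(A_1,A_2,A_3;\Sigma,\Sigma')_{ad}=\sum_{b,c}(A_1)_{ab}(A_2)_{bc}(A_3)_{cd}\,\Sigma_{ac}\Sigma'_{bd}. \tag{3.2}$$
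We abbreviate $\mathcal C(A,A,A;\Sigma,\Sigma')$ to $\mathcal C_A(\Sigma,\Sigma')$.

In Section 4 we express $B$ exactly through crossings, and we bound them independently of $\kappa$. In the terminology of [HT05, BM19], these two steps are the Master equality and the Master inequalities. They give (1.2) and (1.3). They also give the following expansion, from which the lower bounds are derived.

**Lemma 3.1.** *Let $(Z,S)$ be admissible of size $n$, with $S=\kappa\Gamma/n$, where $0<\kappa\le1$ and $\Gamma$ has entries in $[0,1]$. Put $R=Z^{-1}$. Then*
$$\Big\|B-\frac{\kappa^2}{n^2}\,R\,\mathcal C_R(\Gamma,\Gamma)\,R\Big\|_F\le C\,\frac{\kappa^{5/2}}n .$$

The entries of $\mathcal C_R(\Gamma,\Gamma)$ are bounded by one, so the normalized trace of the main term is $O(n^{-3/2})$. The example (1.8) attains this order because its crossing is again a Hadamard matrix. Direct sums of blocks of size about $1/\varepsilon$ then give the dependence on $\eta$.

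## 4. An exact formula for the bias

### 4.1 Notation and preliminaries

We write $\|A\|_1$ for the trace norm and $|A|_\infty$ for the largest modulus of an entry of $A$. We also set $S_a=\operatorname{diag}(S_{ab})_b$. For an admissible pair, put
$$Q=-\Im M,\qquad \rho_a=\sum_bS_{ab}Q_{bb},\qquad W=\operatorname{diag}(w_a)=\Im(M^{-1})=\Im Z+\mathcal R(Q).$$
Thus $w_a\ge1+\rho_a$. The inverse of $W^{1/2}MW^{1/2}$ has imaginary part $I$, and hence
$$Q=MWM^*=M^*WM,\qquad \|W^{1/2}MW^{1/2}\|\le1. \tag{4.1}$$
Since $W\ge I$, we get $\|M\|\le1$, $Q\le I$, $\rho_a\le\kappa$, and
$$MM^*,\ M^*M\le Q,\qquad MM^*,\ M^*M\le W^{-1}. \tag{4.2}$$

Let $X_1,X_2,\dots$ be independent copies of $X$. Set $P_0=P_0'=M$ and
$$P_m=MX_1M\cdots X_mM,\qquad P_m'=MX_mM\cdots X_1M.$$
The pairs $(P_m,P'_m)$ and $(P'_m,P_m)$ have the same law. By (4.1),
$$Q\ge MM^*+M\mathcal R(Q)M^*,\qquad Q\ge M^*M+M^*\mathcal R(Q)M.$$
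Iterating these inequalities gives
$$\sum_{m\ge0}\mathbb E[P_mP_m^*]\le Q,\qquad\sum_{m\ge0}\mathbb E[P_m^*P_m]\le Q, \tag{4.3}$$
and the same bounds for $P'_m$.

**Lemma 4.1.** *For every matrix $A$, the equation $L=M(A+\mathcal R(L))M$ has the unique solution*
$$\mathcal L(A)=\sum_{m\ge0}\mathbb E[P_mAP_m'].$$
*For all vectors $x,y$ and all matrices $A,A'$,*
$$|x^*\mathcal L(A)y|\le\|A\|\,(x^*Qx)^{1/2}(y^*Qy)^{1/2}, \tag{4.4}$$
$$|\operatorname{Tr}[A'\mathcal L(A)]|\le(\operatorname{Tr}A'QA'^*)^{1/2}\|A\|_F, \tag{4.5}$$
$$\operatorname{Tr}[A'\mathcal L(A)]=\operatorname{Tr}[\mathcal L(A')A]. \tag{4.6}$$
*In particular, $\mathcal L$ is a contraction for both $\|\cdot\|$ and $\|\cdot\|_F$.*

*Proof.* We have
$$|x^*P_mAP'_my|\le\|A\|\,\|P_m^*x\|\,\|P'_my\|,\qquad|\operatorname{Tr}A'P_mAP'_m|\le\|A'P_m\|_F\|AP'_m\|_F.$$
The Cauchy–Schwarz inequality and (4.3) show that the series converges absolutely and satisfies (4.4) and (4.5). Exchanging $P_m$ and $P_m'$ gives (4.6).

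The $m$-th term of the series is $\mathcal T^m(MAM)$, where $\mathcal T=M\mathcal R(\cdot)M$. Since $M$ is invertible, $\sum_m\mathcal T^m$ converges, and it is the inverse of $\mathrm{id}-\mathcal T$. This proves the first assertion. ∎

**Lemma 4.2.** *There is a symmetric matrix $T$ such that, for every $A$,*
$$\mathcal R(\mathcal L(A))_{aa}=\sum_b(S+T)_{ab}\,(MAM)_{bb}. \tag{4.7}$$
*It has a factorization*
$$T_{ab}=\sum_\nu\phi_\nu(a)\psi_\nu(b),\qquad\sum_\nu|\phi_\nu(a)|^2\le\varepsilon\rho_a,\qquad\sum_\nu|\psi_\nu(b)|^2\le\varepsilon\rho_b. \tag{4.8}$$
*In particular, $|T|_\infty\le\varepsilon\kappa$ and $\|T\|_1\le N\varepsilon\kappa$.*

*Proof.* Let $V_{cd}=\mathcal L(e_de_d^*)_{cc}$, which is symmetric by (4.6). Applying (4.4) to a suitable diagonal unitary matrix gives $\sum_d|V_{cd}|\le Q_{cc}$. Separating the term $m=0$ of the series gives
$$\mathcal L(A)=MAM+\mathcal L(\mathcal R(MAM)),$$
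so (4.7) holds with $T=SVS$.

For $\nu=(c,d)$, choose a square root of $V_{cd}$ and put $\phi_\nu(a)=S_{ac}\sqrt{V_{cd}}$ and $\psi_\nu(b)=\sqrt{V_{cd}}\,S_{db}$. Then
$$\sum_\nu|\phi_\nu(a)|^2\le\sum_cS_{ac}^2Q_{cc}\le\varepsilon\rho_a,$$
and likewise for $\psi_\nu$. The last two bounds follow from (4.8) by the Cauchy–Schwarz inequality. ∎

**Lemma 4.3.** *Let $A_1,\dots,A_4$ be contractions of size $N$, and let $\mathcal C=\mathcal C(A_1,A_2,A_3;\Sigma,\Sigma')$. Then*
$$|\mathcal C_{ad}|^2\le\sum_b|(A_1)_{ab}\Sigma'_{bd}|^2\ \sum_c|\Sigma_{ac}(A_3)_{cd}|^2\le|\Sigma|_\infty^2|\Sigma'|_\infty^2, \tag{4.9}$$
$$|\operatorname{Tr}[A_4\mathcal C]|\le\min\big\{|\Sigma|_\infty\|\Sigma'\|_1,\ \|\Sigma\|_1|\Sigma'|_\infty\big\}. \tag{4.10}$$
*If one of $A_1,\dots,A_4$ is the identity, then*
$$|\operatorname{Tr}[A_4\mathcal C]|\le N|\Sigma|_\infty|\Sigma'|_\infty. \tag{4.11}$$

*Proof.* For fixed $a,d$, the sum (3.2) is the bilinear form of $A_2$ evaluated on two vectors. This gives (4.9), and hence (4.11) when $A_4=I$.

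If $\Sigma'=xy^{\mathsf T}$, then
$$\operatorname{Tr}[A_4\mathcal C]=\sum_{a,c}\Sigma_{ac}\,\big(A_1\operatorname{diag}(x)A_2\big)_{ac}\big(A_3\operatorname{diag}(y)A_4\big)_{ca}.$$
The modulus of this sum is at most $|\Sigma|_\infty\|x\|\|y\|$. The singular value decomposition of $\Sigma'$ then gives the first bound in (4.10).

Finally, a cyclic relabelling of $(a,b,c,d)$ in $\operatorname{Tr}[A_4\mathcal C]$ rotates $A_1,\dots,A_4$ and exchanges $\Sigma$ with $\Sigma'$, up to a transposition. This gives the remaining cases. ∎

### 4.2 The Master equality

For an admissible pair, let $D=\mathcal R(\mathcal L(X))$, which is a diagonal Gaussian matrix. Define
$$\mathcal E=2\,\mathcal C_M(S,S)+\mathcal C_M(S,T)+\mathcal C_M(T,S)+\mathbb E[DMD]. \tag{4.12}$$
Like $M$ and $\mathcal L$, the matrix $\mathcal E$ is a deterministic function of $(Z,S)$. For $0<\tau\le1$, let $M_\tau$, $\mathcal L_\tau$ and $\mathcal E_\tau$ be the values of these functions at the random admissible pair $(Z-\sqrt{1-\tau}\,X,\ \tau S)$.

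**Lemma 4.4 (Master equality).** *For every admissible pair,*
$$B=\int_0^1\mathbb E\big[\mathcal L_\tau(\mathcal E_\tau)\big]\,\frac{d\tau}\tau .$$

*Proof.* Since $\mathrm{id}-\mathcal T$ is invertible, the implicit function theorem and uniqueness show that $M$ depends smoothly on $(Z,S)$. We differentiate the equation $M^{-1}=Z-\mathcal R(M)$. With $\tilde A=A+\mathcal R(\mathcal L(A))$, this gives
$$\frac d{du}M(Z-uA,S)\Big|_{u=0}=\mathcal L(A)=M\tilde AM, \tag{4.13}$$
$$\frac{d^2}{du^2}M(Z-uA,S)\Big|_{u=0}=2\mathcal L(\tilde AM\tilde A),\qquad\frac d{du}M(Z,uS)\Big|_{u=1}=\mathcal L(\mathcal R(M)).$$
Take $A=X$, so that $\tilde A=X+D$, and recall that $\mathcal R(M)=\mathbb E[XMX]$. Then
$$\frac12\,\mathbb E\,\frac{d^2}{du^2}M(Z-uX,S)\Big|_{u=0}-\frac d{du}M(Z,uS)\Big|_{u=1}=\mathcal L\big(\mathbb E[XMD+DMX+DMD]\big). \tag{4.14}$$

By (3.1), $\mathbb E[X_{ac}(MXM)_{bb}]=S_{ac}M_{ab}M_{bc}$. Together with (4.7), this gives
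$$\mathbb E[XMD]=\mathcal C_M(S,S+T),\qquad\mathbb E[DMX]=\mathcal C_M(S+T,S).$$
So the right side of (4.14) is $\mathcal L(\mathcal E)$.

Now let $f(Z,\tau)=M(Z,\tau S)$ and $\Phi(t)=\mathbb Ef(Z-\sqrt tX,1-t)$, so that $B=\Phi(1)-\Phi(0)$. For fixed $N$ and $S$, the formulas above bound $\partial_\tau f$ and the first two derivatives of $f$ in $Z$ uniformly, since $M$ and $\mathcal L$ are contractions. Gaussian integration by parts gives
$$\Phi'(t)=\mathbb E\big[\tfrac12\,d_Z^2f(X',X')-\partial_\tau f\big],$$
where $X'$ is an independent copy of $X$ and the derivatives are taken at $(Z-\sqrt tX,\tau)$ with $\tau=1-t$. The matrix $\sqrt\tau X'$ has variances $\tau S$. Hence (4.14), applied to the pair $(Z-\sqrt tX,\tau S)$, gives $\tau\Phi'(t)=\mathbb E[\mathcal L_\tau(\mathcal E_\tau)]$. ∎

### 4.3 The Master inequalities

**Lemma 4.5.** *For every admissible pair,*

1. $\|\mathcal C_M(S,S)\|_F\le\sqrt N\,\varepsilon^{3/2}$;
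2. $\|\mathcal L(\mathcal C_M(S,S))\|\le\varepsilon$;
3. $\|\mathcal C_M(S,T)\|\le\varepsilon^{3/2}$ *and* $\|\mathcal C_M(T,S)\|\le\varepsilon^{3/2}$;
4. $\|\mathbb E[DMD]\|\le\varepsilon^2\min\{1,\kappa\}$.

*Proof.* (1) Write $\mathcal C=\mathcal C_M(S,S)$. By (4.2), $\sum_b|M_{ab}|^2\le1/w_a$ and $\sum_d|M_{cd}|^2\le Q_{cc}$. So (4.9) gives, for each $a$,
$$\sum_d|\mathcal C_{ad}|^2\le\frac{\varepsilon^2}{w_a}\sum_cS_{ac}^2Q_{cc}\le\varepsilon^3\frac{\rho_a}{w_a}\le\varepsilon^3 .$$

(2) By (4.9) and the Cauchy–Schwarz inequality in $(a,d)$,
$$|x^*\mathcal Cy|^2\le\sum_{a,c,d}|x_a|^2S_{ac}^2|M_{cd}|^2\ \sum_{a,b,d}|y_d|^2S_{bd}^2|M_{ab}|^2\le\varepsilon^2\;x^*\mathcal R(MM^*)x\;\;y^*\mathcal R(M^*M)y .$$
Apply this with $P_m^*x$ and $P'_my$ in place of $x$ and $y$. We have
$$\mathbb E[P_m\mathcal R(MM^*)P_m^*]=\mathbb E[P_{m+1}P_{m+1}^*],\qquad\mathbb E[P_m'^*\mathcal R(M^*M)P_m']=\mathbb E[P_{m+1}'^*P'_{m+1}].$$
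Summing over $m$, with the Cauchy–Schwarz inequality and (4.3), gives $|x^*\mathcal L(\mathcal C)y|\le\varepsilon\|x\|\|y\|$.

(3) Let $x,y$ be unit vectors. By (4.8), $x^*\mathcal C_M(S,T)y=\sum_{\nu,c}u_{\nu c}v_{\nu c}$, where
$$u_{\nu c}=\sum_b(x^*S_cM)_b\,\phi_\nu(b)M_{bc},\qquad v_{\nu c}=\sum_dM_{cd}\,\psi_\nu(d)y_d .$$
Since $M^*M\le W^{-1}$,
$$\sum_{\nu,c}|v_{\nu c}|^2\le\sum_{\nu,d}\frac{|\psi_\nu(d)y_d|^2}{w_d}\le\varepsilon.$$
For $u$, we use the triangle inequality in $\ell^2(\nu)$, then the Cauchy–Schwarz inequality with (4.1), and then (4.2):
$$\sum_\nu|u_{\nu c}|^2\le\varepsilon\Big(\sum_b|(x^*S_cM)_b|\sqrt{w_b}\,|M_{bc}|\Big)^2\le\varepsilon\,\|x^*S_cM\|^2Q_{cc}\le\varepsilon\,Q_{cc}\sum_a\frac{|x_a|^2S_{ac}^2}{w_a}.$$
The sum over $c$ is at most $\varepsilon^2\sum_a|x_a|^2\rho_a/w_a\le\varepsilon^2$. This proves the first bound.

For the second, note that $\mathcal C_M(T,S)^{\mathsf T}=\mathcal C_{M^{\mathsf T}}(S,T)$. The matrix $M^{\mathsf T}$ satisfies (4.1) and (4.2) with $W$ and $Q^{\mathsf T}$, so the same argument applies.

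(4) We have $D_{aa}=\operatorname{Tr}[S_a\mathcal L(X)]$. By (4.5), this is a linear form in $X$ whose coefficients have squared $\ell^2$ norm at most $\operatorname{Tr}S_aQS_a\le\varepsilon\rho_a$. The entries of $X$ are orthogonal in $L^2$, so $\mathbb E|D_{aa}|^2\le\varepsilon^2\rho_a$. For unit vectors $x,y$, (4.1) gives
$$\mathbb E|x^*DMDy|\le\mathbb E\big[\|W^{-1/2}D^*x\|\,\|W^{-1/2}Dy\|\big]\le\varepsilon^2\max_a\frac{\rho_a}{w_a}\le\varepsilon^2\min\{1,\kappa\}.\qquad∎$$

*Proof of (1.2) and (1.3).* Let $\varepsilon\le1$. The entries of $\tau S$ are at most $\tau\varepsilon$. Lemmas 4.1 and 4.5 therefore give
$$\|\mathcal L_\tau(\mathcal E_\tau)\|_F\le5\sqrt N(\tau\varepsilon)^{3/2},\qquad\|\mathcal L_\tau(\mathcal E_\tau)\|\le5\tau\varepsilon .$$
We insert these bounds in Lemma 4.4 and undo the normalization. ∎

### 4.4 Proof of Lemma 3.1

Here the dimension is $n$ and $\varepsilon=\kappa/n$. Put $\delta=\|X\|+\kappa$. Adding to $X$ an independent matrix with the complementary profile gives $\sqrt\kappa$ times a standard GUE matrix. By Jensen's inequality, $\mathbb E\delta\le C\sqrt\kappa$.

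The resolvent identity gives
$$\|M_\tau-R\|=\big\|M_\tau\big(\sqrt{1-\tau}X+\tau\mathcal R(M_\tau)\big)R\big\|\le\delta .$$
We now use the multilinearity of the crossing, (4.9), the bound on $|T|_\infty$ in Lemma 4.2, and Lemma 4.5(4). They show that every entry of $\mathcal E_\tau-2\tau^2\mathcal C_R(S,S)$ is $O(\tau^2\varepsilon^2\delta)$. The Frobenius norm of this difference is thus $O(n\tau^2\varepsilon^2\delta)$. Also, $\|\mathcal C_R(S,S)\|_F\le n\varepsilon^2$.

Since $\|\mathcal R(A)\|_F\le\kappa\|A\|_F$, the equation defining $\mathcal L_\tau$ gives $\|\mathcal L_\tau(A)-RAR\|_F\le3\delta\|A\|_F$. Therefore
$$\mathbb E\big\|\mathcal L_\tau(\mathcal E_\tau)-2\tau^2R\,\mathcal C_R(S,S)R\big\|_F\le C\tau^2n\varepsilon^2\sqrt\kappa .$$
Lemma 4.4 concludes the proof, because $\int_0^12\tau\,d\tau=1$. ∎

## 5. Diagonal deformations

The interpolation above does not keep $Z$ diagonal, so (1.4) needs a separate argument.

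We write $\mathring f=f-\mathbb Ef$. We use the Gaussian Poincaré inequality in the following standard form. Let $f$ be a smooth bounded complex function on Hermitian matrices, with $|df_X(A)|\le\ell(X)\|A\|_F$ for Hermitian $A$. Then
$$\|\mathring f\|_{L^4}\le C\sqrt\varepsilon\,\|\ell\|_{L^4}. \tag{5.1}$$
For real $f$, this follows by applying the usual inequality to $f$ and to $\mathring f^{\,2}$.

Let $Z=\operatorname{diag}(z_a)$ and $G=(Z-X)^{-1}$. Since $\|B\|\le2$, we may assume that $\varepsilon$ is below a small absolute constant.

**Lemma 5.1.** *Fix $a$, and put $h=G_{aa}$ and $s=\operatorname{Tr}S_aG$. Then $|\mathbb E[\mathring s\,h]|\le C\varepsilon^2|\mathbb Eh|$.*

*Proof.* Both $GG^*$ and $G^*G$ are bounded by $-\Im G$. Hence
$$\|Ge_a\|^2\le|h|,\qquad\|G^*e_a\|^2\le|h|. \tag{5.2}$$
Thus $|dh(A)|=|(GAG)_{aa}|\le|h|\,\|A\|$, and (5.1) gives $\|\mathring h\|_{L^4}\le C\sqrt\varepsilon\|h\|_{L^4}$. For small $\varepsilon$, this implies
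$$\|\mathring h\|_{L^4}\le C\sqrt\varepsilon\,|\mathbb Eh|. \tag{5.3}$$

Let $G'$ be the resolvent of the minor without row and column $a$, completed by zeros. The identity $G=G'+Ge_ae_a^*G/h$ gives
$$s=\xi+\xi',\qquad\xi=\operatorname{Tr}S_aG',\qquad\xi'=(GS_aG)_{aa}/h .$$

*The term $\xi'$.* By (5.2), $|\xi'|\le\varepsilon$. Using also $\|G\|\le1$, we get
$$|d\xi'(A)|=\frac{|(GAGS_aG)_{aa}+(GS_aGAG)_{aa}-\xi'\,dh(A)|}{|h|}\le3\varepsilon\|A\|.$$
So $\|\mathring\xi'\|_{L^4}\le C\varepsilon^{3/2}$. By (5.3), $|\mathbb E[\mathring\xi'h]|=|\mathbb E[\mathring\xi'\mathring h]|\le C\varepsilon^2|\mathbb Eh|$.

*The term $\xi$.* Put $\zeta=1-\Im\xi$ and $w=\mathbb E\zeta$. Then $\zeta\ge1+\operatorname{Tr}S_aG'G'^*$. We have $d\xi(A)=\operatorname{Tr}[G'S_aG'A]$, and
$$\|G'S_aG'\|_F^2\le\|S_aG'\|_F^2\le\varepsilon\zeta.$$
By (5.1), $\|\mathring\xi\|_{L^4}\le C\varepsilon\|\zeta\|_{L^2}^{1/2}$. Since $\zeta\ge1$, this gives $\|\zeta\|_{L^2}\le w+C\varepsilon\|\zeta\|_{L^2}$. Hence
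$$\|\zeta\|_{L^2}\le2w,\qquad\|\mathring\xi\|_{L^4}\le C\varepsilon\sqrt w. \tag{5.4}$$

With $x=Xe_a$, the Schur complement formula reads
$$1/h=z_a-\xi-\theta,\qquad\theta=X_{aa}+x^*G'x-\xi .$$
Given the minor, $\theta$ is a centered Gaussian polynomial of degree at most two. Its conditional variance is
$$S_{aa}+\sum_{b,c}S_{ab}S_{ac}|G'_{bc}|^2\le\varepsilon\zeta.$$
The $L^4$ and $L^2$ norms of such polynomials are equivalent, by hypercontractivity. Together with (5.4), this gives $\|\theta\|_{L^4}\le C\sqrt{\varepsilon w}$. We also have $\mathbb E[\mathring\xi\theta]=0$, since $\xi$ depends only on the minor.

Let $\omega=z_a-\mathbb E\xi$. Then $|\omega|\ge w$ and $\omega h=1+(\mathring\xi+\theta)h$. We multiply by $\mathring\xi$ and take expectations:
$$\omega\,\mathbb E[\mathring\xi h]=\mathbb E[\mathring\xi^2]\,\mathbb Eh+\mathbb E\big[\mathring\xi(\mathring\xi+\theta)\mathring h\big].$$
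By Hölder's inequality and the bounds above, the right side is $O(\varepsilon^2w|\mathbb Eh|)$. Dividing by $\omega$ finishes the proof. ∎

*Proof of (1.4).* The law of $X$ is invariant under conjugation by diagonal unitary matrices, so $\mathbb EG$ is diagonal. Gaussian integration by parts gives $\mathbb E(XG)_{aa}=\mathbb E[sh]$. Since $z_ah-(XG)_{aa}=1$,
$$\mathbb EG=\big(Z-\Xi-\mathcal R(\mathbb EG)\big)^{-1},$$
where $\Xi$ is diagonal with $\Xi_{aa}=\mathbb E[\mathring sh]/\mathbb Eh$. By Lemma 5.1, $\|\Xi\|\le C\varepsilon^2\le\frac12$. Uniqueness gives $\mathbb EG=M(Z-\Xi,S)$.

For $0\le u\le1$, we have $M(Z-u\Xi,S)=2M(2Z-2u\Xi,4S)$, and the latter pair is admissible. By (4.13) and Lemma 4.1, the derivative in $u$ has norm at most $4\|\Xi\|$. Hence $\|B\|\le C\varepsilon^2$. ∎

## 6. The examples

In this section the dimension is $n$, and $S=\kappa\Gamma/n$ with $0<\kappa\le1$, as in Lemma 3.1.

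### 6.1 The Stieltjes transform

Let $n=4^r$, and let $K$, $F$ and $\Gamma=\Gamma^{\rm Had}$ be as in (1.8), with $n$ in place of $N$.

**Lemma 6.1.** *We have $F^2=I$ and $\mathcal C_F(K,K)=K$.*

*Proof.* For $a\ne b$, the function $x\mapsto q(a+x)+q(b+x)$ is affine and not constant. Hence $K^2=nI$. Summing first over $x''$ also shows that $\sum_x(-1)^{q(x)}=\sqrt n$.

The form $\langle a,b\rangle=q(a+b)+q(a)+q(b)$ is bilinear. For any four points, we therefore have in $\mathbb F_2$
$$\sum_{1\le j<l\le4}q(x_j+x_l)=3\sum_jq(x_j)+\sum_{j<l}\langle x_j,x_l\rangle=q(x_1+x_2+x_3+x_4).$$
The crossing (3.2) contains one factor for each pair among $a,b,c,d$, except for the pair $\{a,d\}$. It follows that
$$\mathcal C_F(K,K)_{ad}=n^{-3/2}K_{ad}\sum_{b,c}(-1)^{q(a+b+c+d)}=K_{ad}.\qquad∎$$

In particular, $\operatorname{Tr}[F\,\mathcal C_F(K,K)]=n^{3/2}$. When we expand $\Gamma=(3J+K)/4$, the terms containing $J$ are $O(n)$ by (4.10), because $\|J\|_1=n$. With (4.11), we obtain for $A_1,\dots,A_4\in\{I,F\}$
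$$\operatorname{Tr}\big[A_4\,\mathcal C(A_1,A_2,A_3;\Gamma,\Gamma)\big]=\frac{n^{3/2}}{16}\,\mathbf 1_{\{A_1=A_2=A_3=A_4=F\}}+O(n). \tag{6.1}$$

Take $Z=\mathbf iI-F$. Then $R=-(\mathbf iI+F)/2$ and $R^2=\mathbf iF/2$. By (6.1),
$$\operatorname{Tr}[R^2\mathcal C_R(\Gamma,\Gamma)]=-\frac{\mathbf i}{256}\,n^{3/2}+O(n).$$
Since $|\operatorname{Tr}A|\le\sqrt n\|A\|_F$, Lemma 3.1 yields
$$\frac1n\operatorname{Tr}B=-\frac{\mathbf i}{256}\,\frac{\kappa^2}{n^{3/2}}\Big(1+O\big(\sqrt\kappa+n^{-1/2}\big)\Big). \tag{6.2}$$

*Proof of Theorem 1.3.* For the Hermitian model, apply (6.2) with $n=N$ and $\kappa=y^{-2}$, and divide by $y$.

For the second model, let $\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. After division by $y$, the model has size $2N$, and
$$Z=\mathbf iI-\sigma\otimes\frac{I+F}2,\qquad S=\frac{\kappa}{2N}\,\sigma\otimes\Gamma^{\rm Had},\qquad\kappa=\frac2{y^2}.$$
Both $R$ and $R^2$ are of the form $\mu_0\otimes I+\mu\otimes F$, with $2\times2$ coefficients. The coefficient of $F$ is $\mu=(\mathbf i-\sigma)/4$ for $R$, and $\mu'=(2+\mathbf i\sigma)/4$ for $R^2$. A sum of four terms gives
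$$\operatorname{Tr}[\mu'\,\mathcal C_\mu(\sigma,\sigma)]=2\Big(\frac{\mathbf i}4\Big)^2\Big(-\frac14\Big)\frac{\mathbf i}4+2\Big(-\frac14\Big)^2\,\frac{\mathbf i}4\cdot\frac12=\frac{3\mathbf i}{128}.$$
The crossing is multiplicative under tensor products. So (6.1) gives
$$\operatorname{Tr}\big[R^2\,\mathcal C_R(\sigma\otimes\Gamma^{\rm Had},\sigma\otimes\Gamma^{\rm Had})\big]=\frac{3\mathbf i}{2048}N^{3/2}+O(N).$$
Lemma 3.1 with $n=2N$ gives the stated formula. ∎

### 6.2 A diagonal entry of the resolvent

Let $n=4^r$, and let $K'_{ab}=(-1)^{a\cdot b}$ for $a,b\in\mathbb F_2^{2r}$. This is the Sylvester–Hadamard matrix. Take
$$\Gamma=(J+K')/2,\qquad Z=\mathbf iI-K'/\sqrt n,\qquad R=-\tfrac12\big(\mathbf iI+K'/\sqrt n\big).$$
The matrix $R$ is symmetric, and $Re_0=-(\mathbf ie_0+u)/2$ with $u=n^{-1/2}(1,\dots,1)^{\mathsf T}$. The entries of $\mathcal C=\mathcal C_R(\Gamma,\Gamma)$ are bounded by one. Hence
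$$(R\,\mathcal CR)_{00}=\tfrac14\,u^{\mathsf T}\mathcal Cu+O(\sqrt n),\qquad u^{\mathsf T}\mathcal Cu=\sum_{b,c}R_{bc}\,v_{bc}v_{cb},$$
where $v_{bc}=\sum_au_aR_{ab}\Gamma_{ac}$. The orthogonality of the columns of $K'$ gives
$$v_{bc}=-\tfrac14(\delta_{b0}+\delta_{bc})+O(n^{-1/2}).$$

For $b\ne c$, we have $|R_{bc}|=1/(2\sqrt n)$, and these terms contribute $O(\sqrt n)$ in total. Each term with $b=c\ne0$ equals $-\mathbf i/32+O(n^{-1/2})$, and the term $b=c=0$ is bounded. Thus $(R\,\mathcal CR)_{00}=-\mathbf in/128+O(\sqrt n)$. Lemma 3.1 gives
$$B_{00}=-\frac{\mathbf i}{128}\,\frac{\kappa^2}n\Big(1+O\big(\sqrt\kappa+n^{-1/2}\big)\Big). \tag{6.3}$$

### 6.3 The undeformed case

For $n=1$, $\Gamma=1$ and $Z=\mathbf i$, Lemma 3.1 reads
$$B=-\mathbf i\kappa^2\big(1+O(\sqrt\kappa)\big). \tag{6.4}$$

## 7. Proof of the main results

### 7.1 The lower bounds of Theorem 1.1

Choose $\kappa_0\in(0,1]$ and a power $n_0$ of $4$ with the following property. For $\kappa\le\kappa_0$, the relative error in (6.4) is at most $\frac12$, and so are those in (6.2) and (6.3) when $n\ge n_0$.

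Let $\varepsilon$ be as in Theorem 1.1. Since $\eta\le1$, we have $\varepsilon\ge1/N$. Every $S$ with entries at most $\varepsilon$ comes from a profile $N\eta^2S$ with entries in $[0,1]$. Both the resolvent and $M$ respect direct sums.

First take $N$ copies of the example in Section 6.3, with $\kappa=\kappa_0\varepsilon$. Then $B$ is a scalar matrix of norm at least $c\varepsilon^2$. This proves (1.7). It also proves (1.5) and (1.6) when $\varepsilon\ge1/n_0$.

If $\varepsilon<1/n_0$, let $n$ be the power of $4$ with $n\le1/\varepsilon<4n$. Then $n_0\le n\le N$. Put $\kappa=\kappa_0/4$, so that $\kappa/n\le\varepsilon$. Take $\lfloor N/n\rfloor$ copies of the example in Section 6.1, and complete them by a block with $S=0$ and $Z=\mathbf iI$. This last block has no bias, and the copies cover at least half of the indices. By (6.2),
$$\big|\tfrac1N\operatorname{Tr}B\big|\ge cn^{-3/2}\ge c\varepsilon^{3/2}.$$
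The same construction with the example in Section 6.2 gives $|B_{00}|\ge c/n\ge c\varepsilon$. Undoing the normalization proves (1.5) and (1.6). ∎

### 7.2 Proof of the corollaries

After normalization, the Stieltjes transform is an $N^{-1/2}$-Lipschitz function of $X$ for the Frobenius norm. If the entries of $S$ are at most $\varepsilon$, then (5.1) gives, in the original scale,
$$(\operatorname{Var}g_H(\lambda))^{1/2}\le C\eta^{-1}\sqrt{\varepsilon/N}. \tag{7.1}$$
This applies to every model when $N\eta^2\ge1$, and to the examples of Section 7.1 for every $\eta\le1$.

In the other direction, let $N\eta^2\ge1$ and let $x$ be a standard real Gaussian variable. Then
$$\operatorname{Var}\Re\,\frac1{\mathbf i\eta-x/\sqrt N}=\mathbb E\,\frac{x^2/N}{(\eta^2+x^2/N)^2}\ge\frac1{N\eta^4}\,\mathbb E\frac{x^2}{(1+x^2)^2}. \tag{7.2}$$

*Proof of Corollary 1.2.* The mean square error is the variance plus the squared modulus of the bias.

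If $N\eta^2<1$, the error is always at most $2/\eta$, and (1.7) gives the matching lower bound. If $N\eta^2\ge1$, the upper bounds follow from (7.1), (1.2) and (1.4). For $\Gamma=I$ and $Y=0$, (7.2) gives $\operatorname{Var}g_H(\mathbf i\eta)\ge cN^{-2}\eta^{-4}$. Together with (1.5) and (1.7), this proves the two formulas. The sufficiency of the conditions on $\eta_N$ follows.

Suppose now that $N^{3/8}\eta_N$ is bounded along a subsequence. There, $\varepsilon\ge c'N^{-1/4}$ for some $c'>0$. Take the examples for (1.5), with $Y$ shifted by $\Re\lambda_N$. Their bias is at least $c\varepsilon^{3/2}/\eta_N$, which is bounded away from zero. By (7.1), the ratio of the standard deviation to the bias is $O(\varepsilon^{-1}N^{-1/2})=o(1)$. So the error does not tend to zero in probability.

If $N^{2/5}\eta_N$ is bounded along a subsequence, we use the examples for (1.7). Then $\varepsilon\ge c'N^{-1/5}$, the bias is bounded away from zero, and the ratio is $O(\varepsilon^{-3/2}N^{-1/2})=o(1)$. ∎

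*Proof of Corollary 1.5.* Each entry of $U^*(\lambda-H)^{-1}U$ is bounded by $1/\eta$ and is an $\eta^{-2}$-Lipschitz function of $H$. Its variance is therefore at most $C\varepsilon/\eta^2$. Summing over the $k^2$ entries and using (1.3) gives the upper bound.

For the lower bound, take $U=(e_1,\dots,e_k)$, and consider the diagonal entry of $\beta_k-\tilde\beta_k^\square$ at which $|\Theta|$ is largest. If $N\eta^2\ge1$, take $\Gamma=I$ and use (7.2). Otherwise take the example for (1.7), whose bias is a scalar matrix of norm at least $c/\eta$. ∎

### 7.3 Proof of Theorem 1.4

Constants now depend on $\alpha$ and $\lambda$, and $\eta=\Im\lambda$.

*Upper bounds.* We have $\varepsilon=O(1/N)$ and $\kappa=O(1)$. By (4.6), $\operatorname{Tr}\mathcal L(\mathcal E)=\operatorname{Tr}[\mathcal L(I)\mathcal E]$, and $\mathcal L(I)$ is a contraction. By (4.10), Lemma 4.2 and Lemma 4.5(4), the last three terms of (4.12) contribute at most $3N\varepsilon^2\kappa$ to this trace. Lemma 4.4 then gives
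$$|\mathbb Eg_H(\lambda)-g_H^\square(\lambda)|\le\frac C{N^2}+\frac C{N^3}\sup_{\|A\|,\|A'\|\le1}\big|\operatorname{Tr}[A'\,\mathcal C_A(\Gamma,\Gamma)]\big|. \tag{7.3}$$

Let $L=\lceil\log_2N\rceil$. For $0\le l\le L$, partition the indices $a$ according to the value of $\lceil2^la/N\rceil$. These partitions are nested, and the last one consists of singletons. Let $\Gamma^{(l)}$ be obtained by averaging $\Gamma$ over the corresponding blocks. Put $\Gamma_l=\Gamma^{(l)}-\Gamma^{(l-1)}$, with $\Gamma^{(-1)}=0$.

Then $\Gamma=\sum_{l\le L}\Gamma_l$. The matrix $\Gamma_l$ has rank at most $2^l$, and the Hölder condition gives $|\Gamma_l|_\infty\le C2^{-l\alpha}$. Hence
$$\|\Gamma_l\|_1\le2^{l/2}\|\Gamma_l\|_F\le CN2^{l/2-l\alpha}.$$
We apply (4.10) to each pair of scales, putting the trace norm on the coarser one. The supremum in (7.3) is then at most
$$2\sum_{l\le m\le L}\|\Gamma_l\|_1|\Gamma_m|_\infty\le CN\sum_{l\le L}2^{l(1/2-2\alpha)}.$$
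The last sum is $O(N^{1/2-2\alpha})$, $O(\log N)$ or $O(1)$, according as $\alpha<\frac14$, $\alpha=\frac14$ or $\alpha>\frac14$.

*Lower bounds.* The constant profile with $Y=0$ gives $b_N\ge cN^{-2}$, by (2.1).

Next, let $n$ be the power of $4$ in $(N/4,N]$. With the matrices (1.8) of size $n$, take
$$\Gamma=N^{-\alpha}\,\Gamma^{\rm Had}\oplus0,\qquad Y=(\Re\lambda)I+(\eta F\oplus0).$$
The Hölder condition holds because all entries of $\Gamma$ lie in $[0,N^{-\alpha}]$. After normalization, the first block is the example of Section 6.1 with $\kappa=nN^{-1-\alpha}\eta^{-2}\asymp N^{-\alpha}$. By (6.2), $b_N\ge cN^{-3/2-2\alpha}$ for large $N$. ∎
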